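# A Short Convergence Proof for the Nonmonotone MM Algorithm in Composite Difference-Max Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a piecewise smooth statistical model under a convex loss leads to minimizing a convex function of a difference of two pointwise maxima. Cui, Pang and Sen designed a nonmonotone majorization-minimization (MM) algorithm for this problem. Their main result is that its accumulation points are directional stationary. We prove this result, under the same hypotheses, by testing the subproblems along one explicit curve. The proof needs no characterization of stationarity by convex programs, no elimination of the auxiliary variables, and no formula for the derivative of a maximum. The same comparison gives convergence of the whole sequence, with linear or sublinear rates, under the Kurdyka–Łojasiewicz property. This second result allows a nondifferentiable loss and ties in the maxima, both of which the original analysis excludes near the limit.

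## 1. Introduction

Continuous piecewise affine regression and neural networks with piecewise affine activations share a structure: the prediction is a difference of two pointwise maxima of convex functions of the parameter. Composing such a prediction with a convex loss gives an objective that is neither convex nor differentiable. A natural computational target is a d(irectional)-stationary point, at which no feasible direction has a negative directional derivative.

For difference-of-convex (dc) programs whose subtracted term is a finite maximum, Pang, Razaviyayn and Alvarado [12] reached such points by solving one convex subproblem for each nearly active piece. Cui, Pang and Sen [6] carried the idea over to composite objectives. Their algorithm bounds the prediction above and below by two auxiliary variables and includes both in the proximal term. As a result, the feasible sets move with the iterates, the bounds need not be tight, and the original objective is not known to decrease.

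The main convergence result is [6, Proposition 7], and its proof has three stages. A limit of iterates is first shown to solve the regularized subproblem of every active pair of pieces. The auxiliary variables are then removed [6, Lemma 6]. Finally, d-stationarity is identified with optimality in a family of convex programs [6, Lemma 5].

Later work has placed such methods in general frameworks; see [5, Chapter 7]. Sempere, de Oliveira and Royset [14] use epigraphical nesting to show that limits minimize every active convex model, and translate this into stationarity separately. The argument closest to ours is that of Le Thi, Huynh and Pham Dinh [9, Theorem 3.1], who pass directly to an inequality for a directional derivative. They treat dc programs, with no outer loss and no auxiliary variables.

In this paper we replace the three stages by one. We select the pieces that are active at a *trial point*, instead of enumerating those active at the limit. This shows at once that the moving feasible set differs locally from a fixed set only by a Taylor remainder. We then move the parameter and the auxiliary variables together, so that a single use of convexity handles both the slack and the proximal term. Viewing a subproblem as a Taylor-like model follows Drusvyatskiy, Ioffe and Lewis [7], whose general theorem gives the weaker conclusion of limiting stationarity.

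Convergence of the whole sequence is treated in [6, Proposition 8] through the Kurdyka–Łojasiewicz (KL) theory of [1, 2]. The data are assumed there to be smooth near the accumulation points, and relaxing this assumption is left as a problem. Other analyses of nonsmooth models impose the KL property on a value function [3, 10] or on the individual branches of a dc objective [9, Theorem 3.3]. We keep the KL hypothesis of [6] and apply it at a proximal point near the iterate. Auxiliary points of this kind appear in [7] and in the work of Nabou and Necoara [11].

Our contributions are threefold: (a) a short, self-contained proof of the main result of [6], consisting of Lemma 1 and Proposition 2; (b) sequential convergence with rates, without smoothness of the loss or uniqueness of the active pieces; and (c) a proof of finite termination for KL exponent zero, with two examples that settle how the statements of [6] must be read. Item (a) is independent of the other two.

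## 2. The Composite Difference-Max Program

We consider the problem for which the convergence results of [6] are stated:

$$
\underset{\theta\in\Theta}{\text{minimize}}\quad \Psi(\theta)\triangleq\varphi(\psi(\theta)),\qquad \psi\triangleq g-h,\qquad g\triangleq\max_{1\le i\le k_1}g_i,\qquad h\triangleq\max_{1\le j\le k_2}h_j. \tag{1}
$$

The standing assumptions are as follows.

**C1:** $\Theta\subseteq\mathbb R^m$ is nonempty, closed and convex.

**C2:** The *pieces* $g_i$ and $h_j$ are convex and differentiable, hence continuously differentiable, on an open convex set containing $\Theta$.

**C3:** $\varphi=\varphi^\uparrow+\varphi^\downarrow$, where $\varphi^\uparrow:\mathbb R\to\mathbb R$ is convex and nondecreasing and $\varphi^\downarrow:\mathbb R\to\mathbb R$ is convex and nonincreasing.

Every convex $\varphi:\mathbb R\to\mathbb R$ has such a splitting. If $\varphi$ has a minimizer $t_0$, take $\varphi^\uparrow(t)=\varphi(\max\{t,t_0\})-\varphi(t_0)$ and $\varphi^\downarrow(t)=\varphi(\min\{t,t_0\})$. Otherwise $\varphi$ is monotone, and one part can be taken to be zero. This is the construction in [6], and we call it the *standard* splitting. Except in Proposition 4, any splitting is allowed.

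A piece $g_i$ is *$\varepsilon$-active* at $\theta$ if $g_i(\theta)\ge g(\theta)-\varepsilon$, and *active* if $g_i(\theta)=g(\theta)$. The same terms apply to the pieces of $h$.

## 3. A Detour: Stationarity and Linearization Errors

Finite convex functions on open convex sets are locally Lipschitz and directionally differentiable. Hence the directional derivative $\psi'(\bar\theta;v)$ exists, and

$$
\Psi(\bar\theta+tv)=\varphi\big(\psi(\bar\theta)+t\,\psi'(\bar\theta;v)\big)+o(t)\qquad\text{as }t\downarrow0. \tag{2}
$$

In particular, $\Psi'(\bar\theta;v)$ exists. A point $\bar\theta\in\Theta$ is *d-stationary* for (1) if $\Psi'(\bar\theta;\theta-\bar\theta)\ge0$ for all $\theta\in\Theta$.

The linearization of a piece $q$ at $\eta$ is $\ell_q(\theta;\eta)\triangleq q(\eta)+\nabla q(\eta)^T(\theta-\eta)$. By convexity it is at most $q(\theta)$. We measure its error by

$$
R(\theta,\eta)\triangleq\max\{\,q(\theta)-\ell_q(\theta;\eta)\;:\;q\text{ is a piece of }g\text{ or }h\text{ that is active at }\theta\,\}\ \ge 0.
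$$

There are finitely many pieces, all continuously differentiable. Therefore $R(\theta,\theta)=0$, the function $R(\theta,\cdot)$ is continuous, and for fixed $\bar\theta$,

$$
R(\theta,\bar\theta)=o(\|\theta-\bar\theta\|)\qquad\text{as }\theta\to\bar\theta. \tag{3}
$$

## 4. The Nonmonotone MM Algorithm and Its Convergence

Write $z=(\theta,r,s)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and $F(z)\triangleq\varphi^\uparrow(r)+\varphi^\downarrow(s)$. For $\eta\in\Theta$, define the nonempty closed convex sets

$$
Z_{ij}(\eta)\triangleq\{\,z\;:\;\theta\in\Theta,\quad r\ge g(\theta)-\ell_{h_j}(\theta;\eta),\quad s\le\ell_{g_i}(\theta;\eta)-h(\theta)\,\}. \tag{4}
$$

---

**The nonmonotone MM algorithm of [6].**

**Initialization.** Choose $c>0$, $\varepsilon>0$ and $\theta^0\in\Theta$. Put $z^0=(\theta^0,\psi(\theta^0),\psi(\theta^0))$ and $\nu=0$.

**Step 1.** For each pair $(g_i,h_j)$ of pieces that are $\varepsilon$-active at $\theta^\nu$, find the unique minimizer of $F(z)+\frac c2\|z-z^\nu\|^2$ over $Z_{ij}(\theta^\nu)$.

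**Step 2.** Among these minimizers, let $z^{\nu+1}=(\theta^{\nu+1},r_{\nu+1},s_{\nu+1})$ be one with the least subproblem value. Increase $\nu$ by one and repeat.

---

In [6] the sets (4) are introduced for active pairs, and the constant terms of the linearizations are written as $g(\eta)$ and $h(\eta)$. For pairs that are merely $\varepsilon$-active, these terms must be read as $g_i(\eta)$ and $h_j(\eta)$, as in (4). The proof in [6] relies on this reading, and Example 1 shows that the result fails under the other one.

### 4.1. From moving constraints to a fixed set

Let $Z(\eta)$ be the union of the sets $Z_{ij}(\eta)$ over the pairs that are $\varepsilon$-active at $\eta$. We compare it with the closed set

$$
\overline Z\triangleq\{\,z\;:\;\theta\in\Theta,\quad s\le\psi(\theta)\le r\,\}.
$$

By the monotonicity in C3, $F(z)\ge\Psi(\theta)$ on $\overline Z$. Put $e\triangleq(0,1,-1)$.

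**Lemma 1.** *(i) $Z(\eta)\subseteq\overline Z$ for every $\eta\in\Theta$.*

*(ii) Every $\bar\theta\in\Theta$ has a neighborhood $U$ such that*

$$
z=(\theta,r,s)\in\overline Z\ \text{ and }\ \theta,\eta\in U\cap\Theta\quad\Longrightarrow\quad z+R(\theta,\eta)\,e\in Z(\eta).
$$

*In particular, every $z=(\theta,r,s)\in\overline Z$ belongs to $Z(\theta)$.*

*Proof.* Part (i) holds because $\ell_{g_i}(\cdot;\eta)\le g$ and $\ell_{h_j}(\cdot;\eta)\le h$.

For (ii), choose $U$ on which each of the continuous functions $g-g_i$ and $h-h_j$ varies by at most $\varepsilon$. Take $g_i$ and $h_j$ active at $\theta$. They are then $\varepsilon$-active at $\eta$. With $R=R(\theta,\eta)$,

$$
g(\theta)-\ell_{h_j}(\theta;\eta)\le\psi(\theta)+R\le r+R,\qquad \ell_{g_i}(\theta;\eta)-h(\theta)\ge\psi(\theta)-R\ge s-R.\qquad\square
$$

We can now prove the main result, which is [6, Proposition 7].

**Proposition 2.** *Let $\Psi$ be bounded below on $\Theta$, and let $\{z^\nu\}$ be generated by the algorithm.*

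*(a) For every $\nu$ and every $z\in Z(\theta^\nu)$,*

$$
F(z^{\nu+1})+\tfrac c2\|z^{\nu+1}-z^\nu\|^2\le F(z)+\tfrac c2\|z-z^\nu\|^2.
$$

*(b) $\|z^{\nu+1}-z^\nu\|\to0$.*

*(c) If $\bar z=(\bar\theta,\bar r,\bar s)$ is an accumulation point of $\{z^\nu\}$, then $\bar\theta$ is d-stationary for (1).*

*(d) If $\{\theta\in\Theta:\Psi(\theta)\le\Psi(\theta^0)\}$ is bounded, so is $\{\theta^\nu\}$. If $\{t:\varphi(t)\le\Psi(\theta^0)\}$ is bounded as well, so is $\{(r_\nu,s_\nu)\}$.*

*Proof.* (a) This restates Steps 1 and 2.

(b) We have $z^0\in\overline Z$, so Lemma 1 gives $z^\nu\in\overline Z$ and $z^\nu\in Z(\theta^\nu)$ for all $\nu$. Taking $z=z^\nu$ in (a) gives

$$
F(z^{\nu+1})+\tfrac c2\|z^{\nu+1}-z^\nu\|^2\le F(z^\nu). \tag{5}
$$

Since $F(z^\nu)\ge\Psi(\theta^\nu)\ge\inf_\Theta\Psi$, the values $F(z^\nu)$ converge, and (b) follows.

(c) We have $\bar z\in\overline Z$ and $F(z^\nu)\downarrow F(\bar z)$. Fix $\theta\in\Theta$. For $t\in(0,1)$, put

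$$
\theta_t\triangleq\bar\theta+t(\theta-\bar\theta),\qquad u_t\triangleq\psi(\bar\theta)+\frac{\psi(\theta_t)-\psi(\bar\theta)}{t},\qquad w_t\triangleq(\theta,u_t,u_t)+\frac{R(\theta_t,\bar\theta)}{t}\,e.
$$

Since $(1-t)\psi(\bar\theta)+tu_t=\psi(\theta_t)$ and $\bar s\le\psi(\bar\theta)\le\bar r$, the point $(1-t)\bar z+t(\theta,u_t,u_t)$ lies in $\overline Z$. By Lemma 1(ii), when $t$ is small and $\theta^\nu$ is near $\bar\theta$,

$$
(1-t)\bar z+t(\theta,u_t,u_t)+R(\theta_t,\theta^\nu)\,e\ \in\ Z(\theta^\nu).
$$

Insert this point in (a), and let $z^\nu\to\bar z$ along a subsequence with $t$ fixed. The point tends to $(1-t)\bar z+tw_t$, so the convexity of $F$ gives

$$
F(\bar z)\le(1-t)F(\bar z)+tF(w_t)+\tfrac c2\,t^2\|w_t-\bar z\|^2.
$$

Subtract $(1-t)F(\bar z)$, divide by $t$, and let $t\downarrow0$. By (3), $w_t\to(\theta,u,u)$ with $u=\psi(\bar\theta)+\psi'(\bar\theta;\theta-\bar\theta)$. Hence

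$$
\Psi(\bar\theta)\le F(\bar z)\le\varphi\big(\psi(\bar\theta)+\psi'(\bar\theta;\theta-\bar\theta)\big)\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

Apply (6) with $\theta_t$ in place of $\theta$. By (2), this reads $\Psi(\bar\theta)\le\Psi(\theta_t)+o(t)$. Thus $\Psi'(\bar\theta;\theta-\bar\theta)\ge0$.

(d) Since $s_\nu\le\psi(\theta^\nu)\le r_\nu$, monotonicity shows that $\Psi(\theta^\nu)$, $\varphi(r_\nu)$ and $\varphi(s_\nu)$ are all at most $F(z^\nu)$. By (5), $F(z^\nu)\le F(z^0)=\Psi(\theta^0)$. $\square$

The routine parts (a), (b) and (d) are argued essentially as in [6]; the simplification is in (c). Taking $\theta=\bar\theta$ in (6) also shows that $F(z^\nu)\downarrow\Psi(\bar\theta)$.

### 4.2. From subsequences to the whole sequence

Let $\overline\Psi$ equal $F$ on $\overline Z$ and $+\infty$ elsewhere, and let $\partial$ denote the limiting subdifferential [13, Definition 8.3]. The proofs below use only one property of $\partial$, which is immediate from its definition:

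$$
\text{if }p\text{ locally minimizes }\overline\Psi-Q\text{ and }Q\text{ is differentiable at }p\in\overline Z,\text{ then }\nabla Q(p)\in\partial\overline\Psi(p). \tag{7}
$$

The function $\overline\Psi$ has the *KL property* at $\bar z\in\overline Z$ if there are $\alpha>0$ and a continuous concave function $\omega$ on $[0,\alpha)$, with $\omega(0)=0$ and a continuous positive derivative on $(0,\alpha)$, such that

$$
\omega'\big(\overline\Psi(z)-\overline\Psi(\bar z)\big)\,\operatorname{dist}\big(0,\partial\overline\Psi(z)\big)\ge1
$$

for all $z$ near $\bar z$ with $0<\overline\Psi(z)-\overline\Psi(\bar z)<\alpha$. It has *exponent* $\beta\in[0,1)$ if $\omega(t)$ can be taken to be a multiple of $t^{1-\beta}$.

**Proposition 3.** *Let $\Psi$ be bounded below on $\Theta$, and let $\bar z=(\bar\theta,\bar r,\bar s)$ be an accumulation point of $\{z^\nu\}$. Then $z^\nu\to\bar z$ under either of the following conditions:*

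*(a) $\bar z$ is isolated among the accumulation points;*

*(b) the pieces active at $\bar\theta$ have Lipschitz gradients near $\bar\theta$, and $\overline\Psi$ has the KL property at $\bar z$.*

*If (b) holds with exponent $\beta\le\frac12$, the convergence is R-linear. If it holds with exponent $\beta>\frac12$, then $\|z^\nu-\bar z\|=O\big(\nu^{-(1-\beta)/(2\beta-1)}\big)$.*

*Proof.* (a) This is the classical argument; compare [8, Proposition 8.3.10]. For every small $\rho>0$, the compact shell $\rho\le\|z-\bar z\|\le2\rho$ contains no accumulation point, so it is visited only finitely often. The steps are eventually shorter than $\rho$. Hence the sequence, which enters the ball $\|z-\bar z\|<\rho$ infinitely often, eventually stays there.

(b) Subtract a constant from $\varphi^\uparrow$ so that $F(\bar z)=0$. Put $f_\nu\triangleq F(z^\nu)\downarrow0$ and $\delta_\nu\triangleq f_\nu-f_{\nu+1}$. If some $f_\nu$ vanishes, (5) shows that the sequence is constant from then on. So assume that all $f_\nu$ are positive.

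Let $B$ be the closed ball of radius $2\rho$ about $\bar z$. Take $\rho$ so small that, on $B$, Lemma 1(ii), the KL inequality and the Lipschitz hypothesis apply, and the pieces inactive at $\bar\theta$ remain inactive. Then $R(\theta,\theta^\nu)\le L\|z-z^\nu\|^2$ for $z,z^\nu\in B$ and some constant $L$. For $z\in B\cap\overline Z$, insert $z+R(\theta,\theta^\nu)e$ in Proposition 2(a). Since $F$ is Lipschitz on bounded sets, there is a constant $C>0$ such that

$$
f_{\nu+1}\le\overline\Psi(z)+C\|z-z^\nu\|^2\qquad\text{whenever }z,z^\nu\in B. \tag{8}
$$

Consider an index $\nu$ with

$$
\|z^\nu-\bar z\|\le\rho\qquad\text{and}\qquad f_\nu<\min\{\alpha,C\rho^2\}. \tag{9}
$$

Let $p$ minimize $\overline\Psi+2C\|\cdot-z^\nu\|^2$ over the compact set $B\cap\overline Z$. Then $\overline\Psi(p)+2C\|p-z^\nu\|^2\le f_\nu$. Combined with (8) at $z=p$, this gives

$$
C\|p-z^\nu\|^2\le\delta_\nu\qquad\text{and}\qquad f_\nu-2\delta_\nu\le\overline\Psi(p)\le f_\nu.
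$$

As $\delta_\nu<C\rho^2$, the point $p$ is interior to $B$. By (7),

$$
\operatorname{dist}(0,\partial\overline\Psi(p))\le4C\|p-z^\nu\|\le4\sqrt{C\delta_\nu}.
$$

If $\delta_\nu\le f_\nu/4$, then $f_\nu/2\le\overline\Psi(p)<\alpha$, and the KL inequality at $p$ yields $4\sqrt{C\delta_\nu}\,\omega'(f_\nu/2)\ge1$. Otherwise $2\sqrt{\delta_\nu/f_\nu}\ge1$. In both cases,

$$
\chi'(f_\nu)\sqrt{\delta_\nu}\ge1,\qquad\text{where }\chi(t)\triangleq4\sqrt t+8\sqrt C\,\omega(t/2). \tag{10}
$$

The rest is the summation argument of [1, 2]. By (5), (10) and the concavity of $\chi$,

$$
\sqrt{c/2}\;\|z^{\nu+1}-z^\nu\|\le\sqrt{\delta_\nu}\le\chi'(f_\nu)\,\delta_\nu\le\chi(f_\nu)-\chi(f_{\nu+1}). \tag{11}
$$

Choose $\nu_0$ satisfying (9) and $\|z^{\nu_0}-\bar z\|+\sqrt{2/c}\,\chi(f_{\nu_0})\le\rho$. Summing (11) shows inductively that (9) holds for all $\nu\ge\nu_0$. The sequence therefore has finite length and converges to $\bar z$, with

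$$
\|z^\nu-\bar z\|\le\sqrt{2/c}\;\chi(f_\nu)\qquad(\nu\ge\nu_0).
$$

For the rates, put $b=\max\{\beta,\frac12\}$. Then $\chi(t)=O(t^{1-b})$ and $\chi'(t)=O(t^{-b})$ as $t\downarrow0$. So $\|z^\nu-\bar z\|=O(f_\nu^{1-b})$, and (10) gives $\delta_\nu\ge a f_\nu^{2b}$ for some $a>0$ and all large $\nu$. If $b=\frac12$, then $f_{\nu+1}\le(1-a)f_\nu$. If $b>\frac12$, the convexity of $t^{1-2b}$ gives

$$
f_{\nu+1}^{1-2b}-f_\nu^{1-2b}\ge(2b-1)f_\nu^{-2b}\delta_\nu\ge(2b-1)a,
$$

and hence $f_\nu=O(\nu^{-1/(2b-1)})$. Both rates follow. $\square$

Condition (b) drops three hypotheses of [6, Proposition 8]: boundedness of the iterates, uniqueness of the $2\varepsilon$-active pieces, and smoothness of $\varphi^\uparrow$ and $\varphi^\downarrow$.

### 4.3. A special case where the exponent is zero

The one remaining assertion of [6, Proposition 8] is finite termination when $\beta=0$. We prove it for the standard splitting, keeping the uniqueness and differentiability hypotheses made there. Example 2 shows that it fails for general splittings.

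**Proposition 4.** *In Proposition 3, let (b) hold with exponent $0$, and let the splitting be standard. Suppose that $g$ and $h$ each have exactly one $2\varepsilon$-active piece at $\bar\theta$, and that $\varphi^\uparrow$ and $\varphi^\downarrow$ are differentiable near $\bar r$ and $\bar s$, respectively. Then $z^\nu=\bar z$ for all large $\nu$.*

*Proof.* We know that $z^\nu\to\bar z$. Keep the normalization $F(\bar z)=0$, and suppose that all $f_\nu$ are positive. We contradict the KL inequality by finding $y^\nu\to\bar z$ in $\overline Z$ with $F(y^\nu)>0$ and $\operatorname{dist}(0,\partial\overline\Psi(y^\nu))\to0$. Throughout, $\nu$ is large.

Near $\bar\theta$, the functions $g$ and $h$ are continuously differentiable and Step 1 has a single subproblem. Slater's condition holds, by taking $r$ large and $s$ small. The optimality conditions in $r$ and $s$ show that the two multipliers tend to $\lambda\triangleq(\varphi^\uparrow)'(\bar r)$ and $\mu\triangleq-(\varphi^\downarrow)'(\bar s)$. The condition in $\theta$ then gives normal vectors $n^\nu$ to $\Theta$ at $\theta^\nu$ with $n^\nu\to(\mu-\lambda)\nabla\psi(\bar\theta)$.

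If $\lambda=\mu=0$, take $y^\nu=z^\nu$. Indeed, $\nabla F(z^\nu)\in\partial\overline\Psi(z^\nu)$ by (7), and $\nabla F(z^\nu)\to0$.

For the standard splitting, there is $t_0\in[-\infty,\infty]$ such that $\varphi^\uparrow$ is constant to the left of $t_0$ and $\varphi^\downarrow$ is constant to its right. If $\lambda>0$, the constraint on $r$ eventually binds, so $\psi(\bar\theta)=\bar r>t_0$. Likewise, $\mu>0$ implies $\psi(\bar\theta)=\bar s<t_0$. The two cases are exclusive and symmetric, so assume $\lambda>0=\mu$. Put

$$
\sigma_\nu\triangleq\min\{s_{\nu+1},\psi(\theta^\nu)\},\qquad y^\nu\triangleq(\theta^\nu,\psi(\theta^\nu),\sigma_\nu)\in\overline Z.
$$

Then $y^\nu\to\bar z$. Since $\psi(\theta^\nu)>t_0$, we have $\varphi^\downarrow(\sigma_\nu)=\varphi^\downarrow(s_{\nu+1})$. Since $s_\nu\le\psi(\theta^\nu)$, we have $|\sigma_\nu-s_\nu|\le|s_{\nu+1}-s_\nu|$.

Suppose that $r_{\nu+1}>\psi(\theta^\nu)$. Then $(\theta^\nu,r_{\nu+1},\sigma_\nu)\in Z(\theta^\nu)$, and inserting this point in Proposition 2(a) forces $\theta^{\nu+1}=\theta^\nu$. The binding constraint then gives $r_{\nu+1}=\psi(\theta^\nu)$, a contradiction. Thus $r_{\nu+1}\le\psi(\theta^\nu)$, and so $F(y^\nu)\ge f_{\nu+1}>0$.

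Finally, the function $Q(z)\triangleq F(z)+\lambda(\psi(\theta)-r)+(n^\nu)^T(\theta-\theta^\nu)$ lies below $\overline\Psi$ and agrees with it at $y^\nu$. By (7), $\partial\overline\Psi(y^\nu)$ contains

$$
\nabla Q(y^\nu)=\big(\lambda\nabla\psi(\theta^\nu)+n^\nu,\ (\varphi^\uparrow)'(\psi(\theta^\nu))-\lambda,\ (\varphi^\downarrow)'(\sigma_\nu)\big),
$$

which tends to zero. $\square$

## 5. Two Examples

The first example justifies the constant terms in (4).

**Example 1.** Take $\Theta=[0,1]$, $g=0$, $h(\theta)=\max\{\theta,-\theta\}$, $\varphi^\uparrow(t)=t$, $\varphi^\downarrow=0$, $c=\frac12$ and $\varepsilon=2$. Then $\Psi(\theta)=-\theta$ on $\Theta$, and both pieces of $h$ are always $\varepsilon$-active.

Suppose that $h(\eta)$ replaces $h_j(\eta)$ in (4). Both subproblems impose $s\le-\theta$. The first also imposes $r\ge-\theta$, and the second $r\ge\theta-2\theta^\nu$. From $z^0=(1,-1,-1)$, their optimal values are $-1$ and $-\frac32$, and the second gives $z^1=(0,-2,-1)$. From $z^1$, the values are $-\frac12$ and $1$, and the first gives $z^2=z^0$. The iterates cycle, and $\theta=0$ is not d-stationary. Parts (b) and (c) of Proposition 2 would both fail. $\square$

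The second example explains the restriction in Proposition 4 and the role of the point $p$ in Proposition 3.

**Example 2.** Take $\Theta=\mathbb R$, $g(\theta)=\theta^2$, $h=0$, $c=1$ and $\theta^0=1$. Split the hinge loss $\varphi(t)=10\max\{3-t,0\}$ as $\varphi^\uparrow(t)=t$ and $\varphi^\downarrow(t)=\varphi(t)-t$. The first subproblem has the solution $z^1=(2,4,3)$, with multipliers $4$ and $\frac{17}2$.

Assume inductively that $z^\nu=(\eta,\eta^2,\eta^2-\sigma)$ with $\eta>0$ and $3\le s_\nu<r_\nu\le4$. The polynomial

$$
3\Delta+2\Delta(\eta+\Delta)(2\eta+\Delta)+2\eta(2\eta\Delta+\sigma)
$$

is negative at $\Delta=-\sigma/(2\eta)$ and positive at $\Delta=0$. Take a root $\Delta$ between these points, and put

$$
(\theta,r,s)=\big(\eta+\Delta,\ (\eta+\Delta)^2,\ \eta^2+2\eta\Delta\big).
$$

Then $s_\nu<s<r<r_\nu$. This point satisfies the optimality conditions with the positive multipliers $1-(r_\nu-r)$ and $1-(s-s_\nu)$, so it is $z^{\nu+1}$. Moreover $r-s=\Delta^2\le\sigma/12$. The sequence therefore converges, without terminating, to a point $\bar z$ with $\bar r=\bar s>3$.

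Near $\bar z$ we have $\overline\Psi=r-s$ on $\overline Z$. Wherever $r>s$, one of the inequalities $s\le\psi(\theta)\le r$ is strict, so every subgradient has a component equal to $1$ or $-1$. Thus $\overline\Psi$ has exponent $0$ at $\bar z$, and all hypotheses of Proposition 4 hold except the one on the splitting.

Also, $\operatorname{dist}(0,\partial\overline\Psi(z^\nu))\ge1$ for large $\nu$, although the steps tend to zero. The bound of this distance by a multiple of the step length, which the proof of [6, Proposition 8] uses, therefore fails here. $\square$

In summary, Lemma 1 carries the convergence analysis. Tested along a curve, it gives d-stationarity of every accumulation point. Tested at a proximal point, it gives convergence of the whole sequence under the KL property.
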